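# Fund Turnover Replaces Sparsity in Factor-Adjusted Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-adjusted tests of mutual fund alphas rely on assumptions about the alphas, usually sparsity. We show that the entry and exit of funds can replace these assumptions. For an unbalanced panel we construct a statistic that has an exact Student distribution for all alphas and all covariance matrices. In a factor model with unknown loadings and spherical idiosyncratic errors, it asymptotically attains the smallest variance available when the loadings are known. This holds for every portfolio of funds, with an error bound that involves neither the number of funds nor the length of the panel. The smallest variance is that of the oracle that removes the latent factors, plus a resistance term determined by the network of overlapping records. When $n$ funds are alive at a time, each for $L$ of $T$ periods, the share of factor variance that cannot be removed is of order $L/T+n^{-1/2}$, and we find the exact constant. When this share vanishes fast enough, the Benjamini–Hochberg procedure controls the false discovery rate and recovers the oracle's discoveries, whatever the alphas are.

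**Key Words:** Effective Resistance; Factor Model; False Discovery Rate; Fund Performance; Unbalanced Panel

## 1 Introduction

An investor who screens $N$ mutual funds for skill faces the simultaneous tests
$$H_{0i}:\mu_i=0\quad\text{versus}\quad H_{1i}:\mu_i\ne0,\qquad i=1,\dots,N,$$
where the alpha $\mu_i$ is the intercept in a regression of fund $i$'s excess return on benchmark factors. Barras et al. (2010) proposed controlling the false discovery rate (FDR) in this problem. Benchmarks omit common factors, which make the test statistics both dependent and noisy. Lan and Du (2019) estimated these latent factors and subtracted them, aiming at the oracle test that removes them exactly.

Their program meets a basic obstacle. A fund with loadings $\gamma_i$ has average benchmark-adjusted return $\mu_i+\gamma_i^\top\bar Z$ plus idiosyncratic noise, where $\bar Z$ is the sample mean of the latent factors. The cross-section cannot separate $\bar Z$ from the part of the alphas that lines up with the loadings. Lan and Du therefore assume that the alphas are extremely sparse, and their Remark 1 leaves the removal of this condition open. Later papers put other restrictions on the alphas in its place; see Section 2.3. All of these restrictions concern the very quantities under study.

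On a balanced panel, some restriction is needed to improve on the unadjusted $p$-value (Proposition 1). But fund databases are far from balanced, and Lan and Du obtain their sample by deleting the funds with missing returns. Such funds supply what is lacking. The difference between a fund's returns in two parts of its life has mean zero whatever its alpha is, yet it is exposed to the latent factors. Such differences, taken along a chain of overlapping funds, can move the factor exposure of one record onto the whole calendar, where it averages out. No fund needs to span the calendar.

Each link of the chain adds noise, and each must be built from unknown loadings. We determine exactly how much can be gained and show that ignorance of the loadings costs nothing asymptotically. Our results are as follows.

1. The proposed $p$-values are exact in finite samples, for arbitrary alphas and covariance matrices (Theorem 1).
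2. The procedure attains the known-loading information bound, uniformly over portfolios and over arbitrarily long panels (Theorem 2).
3. Under regular turnover, the bound has the form
$$\frac{\sigma^2}{L}+\{1+o(1)\}\sum_k\frac{\gamma_{ik}^2}{T_k},$$
where $T_k$ is explicit and of order $\min(T,L\sqrt n)$. Thus the oracle variance $\sigma^2/L$ is attainable if and only if $T/L\to\infty$ and $n\to\infty$ (Theorem 3).
4. FDR control and oracle power follow at every level of sparsity (Theorem 4).
5. The oracle remains attainable for the shortest records on which its $t$-test is defined (Theorem 5).

Section 2 describes the model, the procedure and related work. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material that follows. We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the Loewner order, and $\bar\Phi=1-\Phi$ for the normal tail.

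## 2 Methodology

### 2.1 Notations and assumptions

The calendar has $T=Km$ periods, grouped into $K$ blocks of length $m$. Fund $i$ is observed during a nonempty set $B_i$ of blocks; partly observed blocks are discarded. The sets $B_i$ and the observed factors $X_j\in\mathbb R^p$ are nonrandom. For a period $j$ in a block $b\in B_i$,
$$Y_{ij}=\mu_i+\beta_{ib}^\top X_j+\varepsilon_{ij}.\tag{2.1}$$
The errors are independent over time. In block $b$, the errors of the live funds are $N(0,\Sigma_b)$, with $\Sigma_b$ an arbitrary positive definite matrix. For the efficiency results we add the factor structure
$$\varepsilon_{ij}=\gamma_i^\top Z_j+\eta_{ij},\qquad Z_j\sim N(0,I_r),\quad \eta_{\cdot j}\sim N(0,\Sigma_\eta),\tag{2.2}$$
with $Z$ independent of $\eta$. The loading matrix is $\Gamma=(\gamma_1,\dots,\gamma_N)^\top$. With constant slopes and no missing returns, this is the model of Lan and Du with Gaussian latent factors.

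A *cohort* $g$ is the set of funds that share an observation set $B_g$. It has $n_g$ members and loading matrix $\Gamma_g$. Let $D$ be the largest number of cohorts alive in one block.

We use the standard rotation of a regression model, as in Wang et al. (2017). Let $\mathbb Y_b$ and $\mathbb X_b$ hold the returns and observed factors of block $b$, and assume that $(\mathbf 1,\mathbb X_b)$ has full column rank. Let $a_b$ be the squared distance from $\mathbf 1$ to the column space of $\mathbb X_b$, so that $a_b=m$ when $p=0$.

Let $x_b$ be the vector of least squares intercepts in block $b$. Put $y_{bq}=a_b^{-1/2}\mathbb Y_bo_{bq}$, where $o_{b1},\dots,o_{b,m-p-1}$ is an orthonormal basis of the orthogonal complement of $(\mathbf 1,\mathbb X_b)$. All these vectors are independent, and on the live funds
$$x_b\sim N(\mu,\Sigma_b/a_b),\qquad y_{bq}\sim N(0,\Sigma_b/a_b).$$
We call the $y_{bq}$ *replicas*.

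Our target is the alpha $w^\top\mu$ of a portfolio $w\ne0$. For fund $i$, $w$ is the $i$th unit vector. A *schedule* is a list $\ell=(\ell_1,\dots,\ell_K)$ in which $\ell_b$ is supported on the funds alive in block $b$ and $\sum_b\ell_b=w$. The statistic $\sum_b\ell_b^\top x_b$ is then unbiased for $w^\top\mu$, with variance
$$V(\ell)=\sum_ba_b^{-1}\ell_b^\top\Sigma_b\ell_b.$$

Under (2.2), $x_{ib}=\mu_i+\gamma_i^\top W_b+\xi_{ib}$, where $W_b\sim N(0,I_r/a_b)$ and $\xi_{\cdot b}\sim N(0,\Sigma_\eta/a_b)$. Put $A_i=\sum_{b\in B_i}a_b$. For any sequence $\phi_b$, write $\bar\phi_i=A_i^{-1}\sum_{b\in B_i}a_b\phi_b$.

The *oracle* subtracts the true latent component and obtains $\mu_i^o=\mu_i+\bar\xi_i$. We write $V^o(w)=\operatorname{var}(w^\top\mu^o)$ and $V_i^o=\Sigma_{\eta,ii}/A_i$. The oracle $p$-value is $P_i^o=2\bar\Phi(|T_i^o|)$, where $T_i^o=\mu_i^o/\sqrt{V_i^o}$.

### 2.2 Turnover-adjusted multiple testing procedure

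Split the replica indices into groups of sizes $m_1$, $m_2$ and $m_3$. Put $d=D(m_1+1)$ and assume $m_2\ge d$.

*Step 1 (portfolios).* For each cohort $g$, take the first $m_1$ replicas of its first block and restrict them to the cohort. Let $\mathcal U_g$ be the span of these vectors and the restriction $w_g$ of $w$.

*Step 2 (schedule).* Consider the schedules whose restriction to each cohort $g$ lies in $\mathcal U_g$ in every block. Among them, let $\hat\ell$ minimize
$$\sum_b\ \sum_{q\in\text{group 2}}(\ell_b^\top y_{bq})^2.$$
This is a least squares problem with linear constraints, and its solution is almost surely unique.

*Step 3 (test).* Put
$$\hat\theta=\sum_b\hat\ell_b^\top x_b,\qquad \hat s^2=\frac1{m_3}\sum_{q\in\text{group 3}}\Big(\sum_b\hat\ell_b^\top y_{bq}\Big)^2.$$

For fund $i$ we write $\hat\mu_i$ and $\hat s_i$ for these quantities. Let $P_i$ be the two-sided $p$-value of $T_i=\hat\mu_i/\hat s_i$ under Student's law with $m_3$ degrees of freedom.

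Only the replicas are split, so no information about the means is lost. The procedure estimates neither the factors nor their number.

### 2.3 Connections with and differences from existing methods

*(1.) Relation to factor-adjusted testing.* Existing methods resolve the confounding through assumptions on the alphas.

- Wang et al. (2017) and Fan et al. (2019) use sparsity. Gagnon-Bartsch and Speed (2012) and Wang et al. use known null units.
- Giglio et al. (2021) allow missing returns and priced latent factors, and take the alphas to be uncorrelated with the loadings.
- Du and Wu (2020) allow dense alphas that are either nearly orthogonal to the loadings or separated from zero.
- Harada (2026) removes sparsity when the loadings are known, a positive fraction of the hypotheses are null, and the nonzero signals diverge.

Our alphas are an arbitrary vector in $\mathbb R^N$.

*(2.) Relation to incomplete panels.* That a long observed series can sharpen inference on a short one goes back to Anderson (1957). Stambaugh (1997) and Pástor and Stambaugh (2002) developed this idea for returns and fund alphas, and theirs is the closest work. Here there need be no long series, the factors are latent, and the dimension can far exceed the record length.

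Factor analysis with missing data typically needs fully observed units (Bai and Ng, 2021) or substantial overlap between every two units (Xiong and Pelger, 2023). In our setting most pairs of funds never overlap.

*(3.) Relation to linear models on networks.* For known designs, the link between variances and electrical networks is classical (Tjur, 1991; see also Jochmans and Weidner, 2019). Square-root gains from overlapping panels appear in rotation sampling (Patterson, 1950). Our network depends on unknown loadings.

Kariya (1981) bounds the cost of estimated weights through an extreme eigenvalue ratio, which would deteriorate as blocks are added. Our Lemma 1 has no such dependence. Step 1 is the randomized range finder of Halko et al. (2011), with the replicas supplying the randomness.

## 3 Theoretical Framework

### 3.1 Exact validity and the information bound

**Theorem 1.** *Under (2.1), for all alphas, slopes and covariance matrices, $(\hat\theta-w^\top\mu)/\hat s$ has Student's distribution with $m_3$ degrees of freedom and is independent of $\hat\ell$.*

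Hence the procedure of Benjamini and Yekutieli (2001), applied to the $P_i$, controls the FDR in finite samples without a factor model. One-sided tests of skill and confidence intervals are exact as well.

To describe the best possible accuracy, let $V^*(w)$ be the minimum of $V(\ell)$ over all schedules. For $\phi=(\phi_1,\dots,\phi_K)$ with $\phi_b\in\mathbb R^r$, define
$$\mathcal Q(\phi)=\sum_ba_b\|\phi_b\|^2+\sigma^{-2}\sum_i\sum_{b\in B_i}a_b\{\gamma_i^\top(\phi_b-\bar\phi_i)\}^2,$$
$$\rho(w)=\sup_{\phi\neq0}\frac{(\sum_iw_i\gamma_i^\top\bar\phi_i)^2}{\mathcal Q(\phi)}.$$
We write $\rho_i$ for the value at fund $i$.

**Proposition 1.**

*(i) Even when the $\Sigma_b$ are known, every estimator of $w^\top\mu$ has maximal mean squared error at least $V^*(w)$. Every test that has level $t$ whenever $w^\top\mu=0$ has power at most*
$$\Phi\big\{|w^\top\mu|/\sqrt{V^*(w)}-\bar\Phi^{-1}(t)\big\}$$
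*at every parameter value.*

*(ii) Under (2.2) with $\Sigma_\eta=\sigma^2I$, we have $V^*(w)=V^o(w)+\rho(w)$.*

For one factor this has an electrical meaning. Join block $b$ to the ground by a conductance $a_b$, and to each live fund $i$ by a conductance $a_b\gamma_i^2/\sigma^2$. Then $(V_i^o+\rho_i)/\gamma_i^2$ is the effective resistance between fund $i$ and the ground.

On a balanced panel with $p=0$, constant $\phi$ is optimal and $\rho_i=\|\gamma_i\|^2/T$. The bound is then the variance of the unadjusted mean.

### 3.2 Efficiency with unknown loadings

We use the following conditions.

- **(A1)** Model (2.2) holds, and $\Sigma_\eta$ is positive definite with $\Sigma_\eta\preceq\sigma^2I$.
- **(A2)** $m_1\ge r+2$ and $m_2\ge2d+8$.
- **(A3)** For some $\kappa>0$, every cohort with $n_g>m_1$ satisfies $\lambda_{\min}(\Gamma_g^\top\Gamma_g)\ge n_g\sigma^2/\kappa$.

Condition (A3) is the usual pervasiveness condition, imposed within large cohorts. There is no condition on $\mu$, $N$ or $K$, or on the connectivity of the panel.

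**Theorem 2.** *Assume (A1)–(A3), and put*
$$\epsilon_1=C_0\sqrt{d/m_2},\qquad \epsilon_2=\frac{2\kappa}{m_1-r-1},$$
*where $C_0$ is a universal constant. If $\Sigma_\eta$ is diagonal, then for every $w$ and $\mu$,*
$$E(\hat\theta-w^\top\mu)^2\le(1+\epsilon_1)\{V^o(w)+(1+\epsilon_2)\rho(w)\}.\tag{3.1}$$
*For general $\Sigma_\eta$, the same holds with the braces replaced by*
$$\big[V^o(w)^{1/2}+\{(1+\epsilon_2)\rho(w)\}^{1/2}\big]^2.$$

Suppose that $\Sigma_\eta=\sigma^2I$, that $\kappa$, $p$ and $r$ are bounded, and that $D=o(m)$. Take $m_1\asymp(m/D)^{1/3}$ and $m_2\asymp m_3\asymp m$. Then
$$E(\hat\theta-w^\top\mu)^2=\big[1+O\{(D/m)^{1/3}\}\big]V^*(w).$$
So the procedure is asymptotically minimax at each fixed loading matrix. Since $V(\hat\ell)\ge V^*(w)$, it also follows that $V(\hat\ell)/V^*(w)\to1$ in probability. The one-sided test therefore attains the power bound of Proposition 1 at any fixed level.

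**Remark 1.** The error in (3.1) is multiplicative. It thus gives the exact constant for a diversified fund of funds, for which $V^o(w)$ is negligible and $\rho(w)$ is the whole risk. If $m$ is fixed and (A2) holds, the loss is a constant factor, however long the chain of funds.

### 3.3 How much turnover is enough

In this subsection $p=0$, the portfolio $w$ lies within one cohort, and $\gamma_w=\Gamma^\top w$.

We call the design *regular* if the following hold for some $\tau\ge2$.

- Cohort $g=1,\dots,K-\tau+1$ lives in blocks $g,\dots,g+\tau-1$.
- Each cohort has $n/\tau$ funds and $\Gamma_g^\top\Gamma_g=(n/\tau)\operatorname{diag}(\psi_1,\dots,\psi_r)$.
- The ratios $\psi_k/\sigma^2$ lie between fixed positive constants.

Thus each fund lives for $L=\tau m$ periods, and $n$ funds are alive away from the ends of the calendar. Define
$$\Lambda_k=\Big\{\frac{n\psi_k(L^2-m^2)}{12\sigma^2}\Big\}^{1/2},\qquad T_k(t)=\Lambda_k\Big\{\tanh\frac t{\Lambda_k}+\tanh\frac{T-t}{\Lambda_k}\Big\}.$$

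**Theorem 3.**

*(i) In any design, $\rho(w)\ge\|\gamma_w\|^2/T$. If $\sum_{i:\,b,b+1\in B_i}\gamma_i\gamma_i^\top\succeq\lambda\sigma^2I$ for some $\lambda>0$ and all $b<K$, then*
$$\rho(w)\le\|\gamma_w\|^2\Big(\frac1T+\frac2{m\sqrt\lambda}\Big).$$

*(ii) In the regular design, $\rho(w)\ge c\|\gamma_w\|^2\{1/T+1/(L\sqrt n)\}$ for a constant $c>0$. If $T/L\to\infty$ and $n/\tau^2\to\infty$, then*
$$\rho(w)=\{1+o(1)\}\sum_{k=1}^r\frac{\gamma_{w,k}^2}{T_k(t)},\tag{3.2}$$
*uniformly in $w$ and in the dates $t$ within the life of its cohort.*

Idiosyncratic noise is averaged over the fund's own $L$ periods, but factor $k$ is averaged over $T_k(t)$ periods. The chain reaches about $\Lambda_k$ periods into the past and the future. Beyond that distance its accumulated noise makes further data useless.

In particular, let $\Sigma_\eta=\sigma^2I$, let $\tau$ be fixed, and let $m\to\infty$. A fund with $\|\gamma_i\|\asymp\sigma$ can be tested with the oracle variance, for arbitrary alphas, **if and only if** $T/L\to\infty$ and $n\to\infty$.

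**Remark 2.** Changing each $\Gamma_g^\top\Gamma_g$ by a factor $1+o(1)$ in the Loewner order changes $\rho$ by at most such a factor. So (3.2) needs only approximately equal cohorts.

For a sense of scale, take the calibration of Lan and Du: $\psi_1=1.44^2+0.11^2$, $\sigma=2.53$ and $n=764$. With ten-year lives and frequent entry, $\Lambda_1\approx547$ months. In the middle of a fifty-year database, the limit formula leaves about 22% of the latent factor variance. On a balanced panel, all of it remains.

### 3.4 FDR property and oracle power

Let $\mathcal R$ be the rejection set of the Benjamini–Hochberg (1995) procedure applied to the $P_i$ at level $\alpha\in(0,1)$. Let FDP be its false discovery proportion. Fix $\alpha'\in(0,\alpha)$, and let $\mathcal R^o$ be the rejection set obtained from the $P_i^o$ at level $\alpha'$. Put
$$\Delta=\sqrt{d/m_2}+\max_i\rho_i/V_i^o.$$

**Theorem 4.** *Assume (A1)–(A3), with $\Sigma_\eta$ diagonal and $\kappa$ bounded. Let $1\le s\le N$ be integers such that $(\Delta+1/m_3)\log^2(2N/s)\to0$. Then, uniformly over $\mu\in\mathbb R^N$,*
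$$E\big[\mathrm{FDP}\cdot1\{|\mathcal R|\ge s\}\big]\le\alpha+o(1),$$
$$E\Big[\frac{|\mathcal R^o\setminus\mathcal R|}{|\mathcal R^o|\vee1}\,1\{|\mathcal R^o|\ge s\}\Big]\to0.$$

With $s=1$, the procedure controls the FDR and recovers all but a vanishing fraction of the oracle's discoveries. This holds whether one alpha is nonzero or all of them are.

Consider the regular design with fixed $\tau$ and $m_1$, bounded loadings, and idiosyncratic variances bounded away from zero. With $m_2\asymp m_3\asymp m$, the condition for $s=1$ holds once $\min(\sqrt m,\,T/L,\,\sqrt n)\gg\log^2N$. For lists of size $s\asymp N$, the logarithm is not needed.

### 3.5 Short records

The last result shows that the effect does not depend on blocks, long records or Gaussian factors. We replace the assumptions of Section 2.1 by the following.

- **(B1)** $Y_{ij}=\mu_i+\beta_i^\top X_j+\gamma_i^\top Z_j+\eta_{ij}$. For each $g\le T-L+1$, a cohort of $n_g$ funds is observed in periods $g,\dots,g+L-1$. The length $L\ge p+r+2$ is fixed, and $r$ is known.
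- **(B2)** The process $(X_j,Z_j)$ is stationary and ergodic with finite second moments, $EZ_j=0$, $EZ_jX_j^\top=0$ and $\operatorname{cov}(X_j)$ nonsingular. Any $L-1$ consecutive rows $(1,X_j^\top,Z_j^\top)$ have rank $1+p+r$ almost surely.
- **(B3)** The $\eta_{\cdot j}$ are independent $N(0,\Sigma_\eta)$ vectors, independent of $(X,Z)$. The quantities $\|\Sigma_\eta\|$, $1/\Sigma_{\eta,ii}$, $\|\gamma_i\|$ and $n_g/\lambda_{\min}(\Gamma_g^\top\Gamma_g)$ are uniformly bounded.

Let $\mu_i^{\rm ols}$ and $s_i^{\rm ols}$ be the intercept and its standard error in the regression of fund $i$ on $(1,X,Z)$, with the true $Z$.

**Theorem 5.** *Assume (B1)–(B3), and let $T\to\infty$ and $\min_gn_g\to\infty$. There are statistics $\tilde\mu_i$ and $\tilde s_i$, computed without $Z$, such that for every $\epsilon>0$,*
$$\max_i\sup_{\mu,\beta}P\big(|\tilde\mu_i-\mu_i^{\rm ols}|+|\tilde s_i-s_i^{\rm ols}|>\epsilon\,s_i^{\rm ols}\big)\to0.$$

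The bound on $L$ cannot be lowered, since for $L\le p+r+1$ the oracle regression has no residual degrees of freedom.

## 4 Concluding Remark

Funds with incomplete records carry information that a balanced panel lacks. With enough turnover they make the factor-adjusted oracle attainable under no assumption on the alphas, and Proposition 1 and Theorem 3 say how much turnover is enough.

The results have limits. Alphas must be constant over each record, and entry and exit must be exogenous. Exit that depends on performance (Linnainmaa, 2013) would bias the within-fund differences. As in Lan and Du, the latent factors have mean zero; if they carry a premium $\nu$, our target is $\mu+\Gamma\nu$. Theorems 1–4 use Gaussian errors, and the exact efficiency constant is proved for spherical idiosyncratic errors. We report no simulations or data analysis, and the sharp rate in the setting of Theorem 5 remains open.

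## Supplementary Material

### S.1 Proof of Theorem 1

The schedule $\hat\ell$ depends only on the first two groups of replicas. Condition on them. Then $\hat\theta-w^\top\mu$ and the $m_3$ sums $\sum_b\hat\ell_b^\top y_{bq}$ of the third group are independent $N(0,V(\hat\ell))$ variables. Also $V(\hat\ell)>0$, because $w\ne0$. The conditional law of the ratio is therefore Student's, whatever $\hat\ell$ is. ∎

### S.2 Proof of Proposition 1

(i) With known covariances, (2.1) is a Gaussian linear model with parameter $\pi=(\mu,\beta)$. A linear statistic that is unbiased for $w^\top\mu$ for all $\pi$ equals $\sum_b\ell_b^\top x_b$, for some schedule, plus a linear function of the replicas. Hence the generalized least squares estimator $\theta^*$ of $w^\top\mu$ has variance $V^*(w)$.

Let $\hat\pi$ be the generalized least squares estimator of $\pi$, and put $v=\operatorname{cov}(\hat\pi,\theta^*)/V^*(w)$. Along any line $\pi+tv$ the target changes by $t$, and $\theta^*$ is sufficient for $t$. The problem thus contains the one-dimensional normal location problem with variance $V^*(w)$. Its minimax risk and the Neyman–Pearson lemma give the two claims.

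(ii) The statistics given by schedules are exactly $\sum_iw_i\bar x_i$ plus linear functions of the contrasts $x_{ib}-\bar x_i$. The error of $\sum_iw_i\bar x_i$ is
$$\sum_iw_i\bar\xi_i+\sum_iw_i\gamma_i^\top\bar W_i.$$
The first sum has variance $V^o(w)$ and is independent of $W$ and the contrasts. Given the contrasts, $W$ is Gaussian with precision form $\mathcal Q$. The conditional variance of the second sum is therefore $\rho(w)$, and (ii) follows. ∎

We record a second expression for $\rho$. Put $\ell^o_{ib}=a_bw_i/A_i$ for $b\in B_i$. Every schedule is $\ell^o+u$ with $\sum_bu_b=0$. For diagonal $\Sigma_\eta$,
$$\sum_ba_b^{-1}(\ell_b^o)^\top\Sigma_\eta u_b=0.\tag{S.1}$$
Expanding $V(\ell^o+u)$ in the spherical case and using (ii) gives
$$\rho(w)=\min_u\sum_ba_b^{-1}\big\{\|\Gamma^\top(\ell_b^o+u_b)\|^2+\sigma^2\|u_b\|^2\big\}.\tag{S.2}$$

### S.3 Proof of Theorem 2

The first lemma shows that errors in the estimated weights do not accumulate along the chain.

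**Lemma 1.** *Let $S_1,\dots,S_K$ be independent, with $\nu S_b$ a standard Wishart matrix of dimension $d_b\le d$ on $\nu$ degrees of freedom. Assume $d\ge2$ and $\nu\ge2d+8$. Let $\hat\ell$ minimize $\sum_b\ell_b^\top S_b\ell_b$ over a fixed nonempty affine subspace $\mathcal A$. Then*
$$E\sum_b\|\hat\ell_b\|^2\le\big(1+C_0\sqrt{d/\nu}\big)\min_{\ell\in\mathcal A}\sum_b\|\ell_b\|^2.$$

*Proof.* Fix $b$, and let $\ell'$ be the minimizer when $S_b$ is replaced by $I$. Then $\ell'$ is a function of the other matrices alone. Write
$$x=\hat\ell_b,\quad y=\ell'_b,\quad S=S_b,\quad \delta=\|S-I\|,\quad \lambda=\lambda_{\min}(S).$$
The vector $\hat\ell-\ell'$ is a feasible direction in both problems. Subtracting their first-order conditions in this direction gives
$$(x-y)^\top(Sx-y)=-\sum_{c\ne b}(\hat\ell_c-\ell'_c)^\top S_c(\hat\ell_c-\ell'_c)\le0.$$
This inequality can be written in two ways:
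$$(x-y)^\top S(x-y)\le(x-y)^\top(I-S)y,\qquad\|x-y\|^2\le(x-y)^\top(I-S)x.$$
The first gives $\|x\|\le(1+\delta/\lambda)\|y\|$, and the second gives $\|y\|\le(1+\delta)\|x\|$.

Let $E_b$ integrate over $S_b$ only. Since $y$ does not depend on $S_b$,
$$E_b\|x\|^2\le\|y\|^2\,E(1+\delta/\lambda)^2,\qquad E_b\,x^\top Sx\ge\|y\|^2\,E\frac{\lambda}{(1+\delta)^2}.$$
By Jensen's inequality and $1/\lambda\le1+\delta/\lambda$, we obtain $E_b\|x\|^2\le C_*E_b\,x^\top Sx$, where
$$C_*=E(1+\delta/\lambda)^2\cdot E\{(1+\delta)^2(1+\delta/\lambda)\}.$$

To bound $C_*$ we may take $d_b=d$, by interlacing. Two standard estimates apply.

- The extreme singular values of a $d\times\nu$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence $(E\delta^8)^{1/8}\le C\sqrt{d/\nu}$.
- Proposition A.3 of Halko et al. (2011) gives $P(\lambda^{-1/2}>t)\le[e\nu/\{(\nu-d+1)t\}]^{\nu-d+1}$. Since $\nu\ge2d+8$, this yields $E\lambda^{-4}\le C$.

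Hölder's inequality now gives $C_*\le1+C_0\sqrt{d/\nu}$.

Finally, sum over $b$. For any fixed $\ell\in\mathcal A$,
$$E\sum_b\hat\ell_b^\top S_b\hat\ell_b\le E\sum_b\ell_b^\top S_b\ell_b=\sum_b\|\ell_b\|^2.\qquad∎$$

The second lemma shows that Step 1 loses little.

**Lemma 2.** *Under (A1)–(A3), each cohort has a random linear map $R_g:\mathbb R^{n_g}\to\mathcal U_g$, depending only on $\Gamma_g$ and the first group of replicas, such that for every $u$,*
$$\Gamma_g^\top R_gu=\Gamma_g^\top u,\qquad E\|R_gu\|^2\le(1+\epsilon_2)\|u\|^2.$$

*Proof.* If $n_g\le m_1$, then $\mathcal U_g=\mathbb R^{n_g}$ almost surely, and we take $R_g=I$.

Otherwise, drop the index $g$ and restrict all matrices to the cohort. Let $Y$ hold the $m_1$ replicas, rescaled to have covariance $\Sigma=\Gamma\Gamma^\top+\Sigma_\eta$. Put
$$M=\Gamma^\top\Gamma,\quad G=\Gamma^\top Y,\quad\Xi=\Gamma^\top\Sigma\Gamma=M^2+\Gamma^\top\Sigma_\eta\Gamma,\quad f=\Gamma^\top u.$$
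Define $Ru=YG^\top(GG^\top)^{-1}f$. Then $\Gamma^\top Ru=f$.

Let $\Pi$ project onto the columns of $\Gamma$. Then $\|\Pi Ru\|^2=f^\top M^{-1}f\le\|u\|^2$. Gaussian regression on $G$ gives
$$(I-\Pi)Y=(I-\Pi)\Sigma_\eta\Gamma\,\Xi^{-1}G+Y'.$$
Here $Y'$ is independent of $G$, and its columns are independent and centered, with covariance of trace at most $n_g\sigma^2$. We also have
$$E(GG^\top)^{-1}=\frac{\Xi^{-1}}{m_1-r-1},\qquad\|\Sigma_\eta\Gamma\,\Xi^{-1}f\|^2\le\sigma^2f^\top\Xi^{-1}f.$$
Consequently,
$$E\|(I-\Pi)Ru\|^2\le\sigma^2\Big(1+\frac{n_g}{m_1-r-1}\Big)f^\top\Xi^{-1}f.$$
Since $\Xi^{-1}\preceq M^{-1}/\lambda_{\min}(M)$ and $n_g>m_1$, condition (A3) bounds the right side by $\epsilon_2\|u\|^2$. ∎

*Proof of Theorem 2.* The mean squared error equals $EV(\hat\ell)$. Condition on the first group of replicas. In block $b$, the weights of Step 2 range over a space of dimension at most $d$. Choose coordinates on this space that are orthonormal for $\Sigma_b/a_b$. In these coordinates $V(\ell)=\sum_b\|\ell_b\|^2$, and Step 2 is the problem of Lemma 1 with $\nu=m_2$. Hence
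$$EV(\hat\ell)\le(1+\epsilon_1)EV(\tilde\ell)$$
for any feasible $\tilde\ell$ that depends on the data only through the first group.

Let $u$ attain the minimum in (S.2). Define $\tilde u$ by applying $R_g$ to the part of each $u_b$ in cohort $g$. By linearity $\sum_b\tilde u_b=0$, so $\tilde\ell=\ell^o+\tilde u$ is feasible. By Lemma 2, it has the same factor exposure as $\ell^o+u$ in every block, and
$$E\sum_ba_b^{-1}\big\{\|\Gamma^\top\tilde\ell_b\|^2+\tilde u_b^\top\Sigma_\eta\tilde u_b\big\}\le(1+\epsilon_2)\rho(w).$$
Also $\sum_ba_b^{-1}(\ell_b^o)^\top\Sigma_\eta\ell_b^o=V^o(w)$. For diagonal $\Sigma_\eta$, the cross term in $V(\tilde\ell)$ vanishes by (S.1), which proves (3.1). In general, Minkowski's inequality gives the stated bound. ∎

### S.4 Proof of Theorem 3

For a real sequence $\phi$ and $\omega>0$, define
$$\mathcal P_K(\phi)=\sum_{b=1}^K\phi_b^2+\omega^2\sum_{b=1}^{K-1}(\phi_{b+1}-\phi_b)^2.$$

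(i) The choice $\phi_b\equiv\gamma_w$ gives the lower bound.

For the upper bound, note that any real sequence satisfies
$$\sum_{b:\,b,b+1\in B_i}(v_{b+1}-v_b)^2\le4\sum_{b\in B_i}(v_b-\bar v_i)^2.$$
So $\mathcal Q(\phi)/m$ is at least the sum of $\mathcal P_K$ over the $r$ coordinates of $\phi$, with $\omega^2=\lambda/4$. For a real sequence,
$$\max_bv_b^2\le K^{-1}\sum_bv_b^2+\sum_{b<K}|v_{b+1}^2-v_b^2|\le(K^{-1}+\omega^{-1})\mathcal P_K(v).$$
Hence $\max_b\|\phi_b\|^2\le(K^{-1}+2\lambda^{-1/2})\mathcal Q(\phi)/m$, which proves (i).

(ii) The form $\mathcal Q$ separates over the factors. If $w$ lies in cohort $g$, then $\rho(w)=m^{-1}\sum_k\gamma_{w,k}^2\,q(n\psi_k/\sigma^2)$, where
$$q(\lambda)=\sup_\phi\frac{\bar\phi_g^2}{\mathcal Q_0(\phi)},\qquad\mathcal Q_0(\phi)=\sum_b\phi_b^2+\frac\lambda\tau\sum_{g'}\sum_{b\in B_{g'}}(\phi_b-\bar\phi_{g'})^2.$$
We compare $\mathcal Q_0$ with $\mathcal P$, taking $\omega^2=\lambda(\tau^2-1)/12$.

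*The path network.* Let $\mathcal G_K(g)=\sup_\phi\phi_g^2/\mathcal P_K(\phi)$, and define $\vartheta$ by $2\sinh(\vartheta/2)=1/\omega$. Substitution in the first-order conditions shows that the maximizer is
$$\phi_b=\cosh\{\vartheta(b\wedge g-\tfrac12)\}\cosh\{\vartheta(K+\tfrac12-b\vee g)\},\tag{S.3}$$
and that
$$1/\mathcal G_K(g)=(\omega^2+\tfrac14)^{1/2}\big[\tanh\{\vartheta(g-\tfrac12)\}+\tanh\{\vartheta(K-g+\tfrac12)\}\big].\tag{S.4}$$

*Lower bound.* The sum of squares within a cohort equals $\tau^{-1}\sum_{b<b'}(\phi_{b'}-\phi_b)^2$. Bound each term by $b'-b$ times the sum of the squared increments between $b$ and $b'$. An increment is straddled by at most $j$ pairs at distance $j$, and each such pair lies in at most $\tau-j$ cohorts. Since
$$\sum_{j<\tau}j^2(\tau-j)=\tau^2(\tau^2-1)/12,$$
we obtain $\mathcal Q_0\le\mathcal P_K$.

The sequence (S.3) satisfies $\phi_b\ge e^{-\vartheta|b-g|}\phi_g$, and $\vartheta\tau\le\tau/\omega\le4/\sqrt\lambda$. Therefore
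$$q(\lambda)\ge e^{-8/\sqrt\lambda}\,\mathcal G_K(g).\tag{S.5}$$
By (S.4), $\mathcal G_K(g)\ge(4\omega^2+1)^{-1/2}$. Together with (i), this proves the first claim of (ii).

*Upper bound.* For $1\le j<\tau$, put $\pi_j=6j(\tau-j)/\{\tau(\tau^2-1)\}$. These weights sum to one and are at most $2/\tau$. Define
$$v_{g'}=\sum_j\pi_j\phi_{g'+j-1},\qquad g'=1,\dots,K',\quad K'=K-\tau+2.$$
Summation by parts shows that $v_{g'+1}-v_{g'}$ is the least squares slope of $\phi$ on $B_{g'}$. Hence
$$\sum_{b\in B_{g'}}(\phi_b-\bar\phi_{g'})^2\ge\frac{\tau(\tau^2-1)}{12}(v_{g'+1}-v_{g'})^2.$$
Jensen's inequality gives $\sum v_{g'}^2\le\sum\phi_b^2$, so $\mathcal P_{K'}(v)\le\mathcal Q_0(\phi)$. By Cauchy–Schwarz,
$$(v_g-\bar\phi_g)^2\le\frac2\tau\sum_{b\in B_g}(\phi_b-\bar\phi_g)^2\le\frac2\lambda\mathcal Q_0(\phi).$$
Thus
$$q(\lambda)^{1/2}\le\mathcal G_{K'}(g)^{1/2}+(2/\lambda)^{1/2}.\tag{S.6}$$

*The limit.* Let $\lambda=n\psi_k/\sigma^2$, so that $m\omega=\Lambda_k$. Under the stated conditions, $\lambda\to\infty$ and $\vartheta\omega\to1$. The last term of (S.6) is negligible, because $\mathcal G_{K'}(g)\ge c/(\tau\sqrt\lambda)$ and $\tau^2=o(\lambda)$.

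By (S.4), both $m/\mathcal G_K(g)$ and $m/\mathcal G_{K'}(g)$ equal $\{1+o(1)\}T_k(t)+O(L)$. Finally,
$$T_k(t)\ge\Lambda_k\tanh(T/\Lambda_k)\ge c\min(\Lambda_k,T)\gg L.$$
Now (S.5) and (S.6) give (3.2). ∎

### S.5 Proof of Theorem 4

Let $\mathcal F$ be generated by the replicas, $W$, and the contrasts $\xi_{ib}-\bar\xi_i$. The $T_i^o$ are independent of one another and of $\mathcal F$. Write
$$T_i=\frac{T_i^o+e_i}{f_i},\qquad e_i=\frac{\hat\mu_i-\mu_i^o}{\sqrt{V_i^o}},\qquad f_i=\frac{\hat s_i}{\sqrt{V_i^o}}.$$
In fund $i$'s schedule, the weights on fund $i$ sum to one and the weights on every other fund sum to zero. Hence $e_i$ is $\mathcal F$-measurable, as is $f_i$. Their law does not depend on $\mu$.

Given that schedule $\hat\ell$, put $\delta_i=V(\hat\ell)/V_i^o-1\ge0$. Then $e_i\sim N(0,\delta_i)$ and $f_i^2=(1+\delta_i)\chi_i^2/m_3$, with $\chi_i^2$ an independent chi-squared variable on $m_3$ degrees of freedom. Theorem 2 gives $E\delta_i\le C\Delta$.

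Put $H=\log(2N/s)$, $z(t)=\bar\Phi^{-1}(t/2)$ and $U_i=(1-\chi_i^2/m_3)_+$. We use two facts.

- $P(U_i>2\sqrt{x/m_3})\le e^{-x}$ (Laurent and Massart, 2000).
- The normal hazard rate is increasing and is at most $z+1$ at $z\ge0$. Hence
$$\bar\Phi(z-x)\le e^{(z+1)x}\,\bar\Phi(z),\qquad z,x\ge0.\tag{S.7}$$

*FDR.* For a null $i$, put $g_i(t)=P(P_i\le t\mid\mathcal F)$ and $t_j=\alpha j/N$. Let $R_i$ be the number of rejections when $P_i$ is replaced by zero. Fund $i$ is rejected exactly when $P_i\le t_{R_i}$, and then $|\mathcal R|=R_i$. Given $\mathcal F$, $R_i$ is independent of $P_i$. Therefore
$$E[\mathrm{FDP}\cdot1\{|\mathcal R|\ge s\}]\le\frac\alpha N\sum_{i\text{ null}}EG_i,\qquad G_i=\max_{s\le j\le N}\frac{g_i(t_j)}{t_j}.$$

By Theorem 1, $E\{g_i(t)\mid\hat\ell\}=t$. Also
$$G_i\le\frac{g_i(t_s)}{t_s}+\sum_{j>s}\frac{g_i(t_j)-g_i(t_{j-1})}{t_j},$$
so $E(G_i\mid\hat\ell)\le1+H$. By Markov's inequality, the event $\{\delta_i>\Delta^{1/2}\}$ contributes at most $C\Delta^{1/2}(1+H)=o(1)$ to $EG_i$.

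Student critical values exceed normal ones, and $f_i\ge1-U_i$. Hence $g_i(t)\le2\bar\Phi\{z(t)(1-U_i)-|e_i|\}$. With $z=z(t_s)=O(\sqrt H)$, (S.7) gives
$$G_i\le\exp\{(z+1)(zU_i+|e_i|)\}.$$
Given a schedule with $\delta_i\le\Delta^{1/2}$, the exponent is sub-Gaussian with scale
$$O\{Hm_3^{-1/2}+(H^2\Delta)^{1/4}\}=o(1).$$
Thus $EG_i\le1+o(1)$ uniformly, which proves the first claim.

*Power.* Call $i$ *good* if $|e_i|\le\epsilon/\sqrt H$ and $|f_i-1|\le\epsilon/H$. By Markov's and Chebyshev's inequalities, we can let $\epsilon\to0$ so slowly that $\max_iP(i\text{ is not good})\to0$.

Let $t\in[\alpha's/N,\alpha']$. If $i$ is good and $P_i^o\le t$, then $|T_i|\ge z(t)-C\epsilon/\sqrt H$. Write a Student variable as a normal variable divided by $(\chi^2/m_3)^{1/2}$, and let $U$ have the law of $U_i$. Then (S.7) gives
$$P_i\le t\,E\exp\big[\{z(t)+1\}\{z(t)U+C\epsilon/\sqrt H\}\big]=\{1+o(1)\}t,$$
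uniformly in $t$.

The set of good funds is $\mathcal F$-measurable, and so is independent of $\mathcal R^o$. On $\{|\mathcal R^o|\ge s\}$, the number $R'$ of good members of $\mathcal R^o$ is therefore $\{1-o_p(1)\}|\mathcal R^o|$, uniformly in $\mu$. Apply the last display with $t=\alpha'|\mathcal R^o|/N$. Since $\alpha'<\alpha$, with probability tending to one all these $R'$ funds satisfy $P_i\le\alpha R'/N$, and hence belong to $\mathcal R$. Bounded convergence completes the proof. ∎

### S.6 Proof of Theorem 5

We combine fixed-length principal components (Connor and Korajczyk, 1986) with the subspace-intersection device of Jacobs (2001).

*Construction.* Let $Y_g$ be the $n_g\times L$ return matrix of cohort $g$. On its record, let $Q_g$ be the projection orthogonal to $(\mathbf 1,X)$. Let $\hat{\mathcal V}_g$ be the span of $(\mathbf 1,X)$ and the top $r$ eigenvectors of $Q_gY_g^\top Y_gQ_g$.

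For fund $i$, choose an interval $J$ of $h$ periods that contains its record. On $\mathbb R^J$, define the quadratic form
$$\hat F(v)=\sum_g\operatorname{dist}^2(v|_g,\hat{\mathcal V}_g),$$
where the sum is over the records contained in $J$ and $v|_g$ is the restriction to record $g$. Restrict $\hat F$ to the orthogonal complement of $(\mathbf 1,X)$ in $\mathbb R^J$, and let $\hat Z$ hold the eigenvectors for its $r$ smallest eigenvalues.

Let $\tilde\mu_i$ and $\tilde s_i$ come from the regression of fund $i$ on $(1,X,\hat Z)$ over its own record. The quantities $\tilde\mu_i-\mu_i$, $\tilde s_i$, $\mu_i^{\rm ols}-\mu_i$ and $s_i^{\rm ols}$ do not depend on $(\mu,\beta)$.

*Fixed $h$.* Let $\bar\sigma_g^2$ be the average idiosyncratic variance in cohort $g$. By (B3),
$$n_g^{-1}Q_gY_g^\top Y_gQ_g=Q_gZ(\Gamma_g^\top\Gamma_g/n_g)Z^\top Q_g+\bar\sigma_g^2Q_g+O_p(n_g^{-1/2}).$$
By (B2), $Q_gZ$ has rank $r$. So $\hat{\mathcal V}_g$ converges in probability to the span of $(\mathbf 1,X,Z)$ on the record, and $\hat F$ converges to the corresponding form $F$.

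A vector lies in the kernel of $F$ exactly when it is a combination of $(\mathbf 1,X,Z)$ on every record. Consecutive records share $L-1$ rows of full rank, so the coefficients of these combinations agree. The kernel is thus the span of $(\mathbf 1,X,Z)$ on all of $J$.

It follows that the span of $\hat Z$ converges to that of
$$Z^J=Z-\mathbf 1a_J^\top-XA_J,$$
the residual from regressing $Z$ on $(\mathbf 1,X)$ over $J$. The intercept and its standard error depend on $\hat Z$ only through its span, and do so continuously at the limit. They therefore converge to the values obtained with $Z^J$.

*Letting $h$ grow.* The regression on $(1,X,Z^J)$ has the same residuals as the oracle regression. Its intercept is $\mu_i^{\rm ols}+a_J^\top\gamma_i^{\rm ols}$, where $\gamma_i^{\rm ols}$ is the oracle's slope on $Z$. Its standard error is the oracle's standard error for this linear combination.

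By (B2) and the ergodic theorem, $a_J\to0$ in probability as $h\to\infty$. The variables $\gamma_i^{\rm ols}$ and $1/s_i^{\rm ols}$, and the oracle's estimated covariance matrix, are tight. So the required differences vanish when first $\min_gn_g\to\infty$ and then $h\to\infty$.

By stationarity and (B3), all these statements are uniform in $i$ and in the position of $J$. Letting $h\le T$ tend to infinity slowly enough completes the proof. ∎
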